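# On the Price of Tightness for ReLU Lagrangian Cuts in Sampled Stochastic Mixed Integer Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** ReLU Lagrangian cuts are tight in every scenario, even for discontinuous recourse functions. We ask what happens to their average when the scenarios are a growing sample of size $N$. We prove a limit theorem for the set of all admissible averaged cuts. The best coefficients equal $-\kappa\ln N$ plus a fluctuation with a 1-stable limit law, where $\kappa$ is an explicit vector of jump rates. For monotone integer recourse, the strongest cut is thus $\ln N$ times steeper than the gradient of the expected recourse function. With $n$ continuous first-stage variables and positive jump rates at interior minimizers, certifying a fixed small accuracy takes $\Theta(\ln^n N)$ tight averaged cuts, however they are selected. Discarding the steepest scenario cuts before averaging removes the dependence on $N$. The resulting method needs $O((\epsilon^{-1}\ln\epsilon^{-1})^n)$ iterations. On each instance satisfying the jump condition, it is within a constant factor of the smallest certificate made of averaged ReLU cuts.

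**Key words:** Stochastic Mixed Integer Programming; ReLU Lagrangian Cuts; Sample Average Approximation; Iteration Complexity.

## 1. Introduction

Let $\xi_1,\xi_2,\dots$ be independent copies of a random vector $\xi\in\Xi\subset\mathbb R^d$. The first $N$ copies define the two-stage stochastic mixed integer program (SMIP)

$$v_N=\min_{x\in X}\big\{F_N(x):=c^\top x+\mathcal Q_N(x)\big\},\qquad \mathcal Q_N(x)=\frac1N\sum_{s\in[N]}Q_s(x).\tag{1a}$$

Its local recourse functions are $Q_s=Q(\cdot,\xi_s)$, where

$$Q(x,\xi)=\min_{y\in Y,\ z\in\mathbb R^{m_2}}\big\{q_1(\xi)^\top y+q_2^\top z:\ W_1(\xi)y+W_2z\ge h(\xi)-Tx\big\}.\tag{1b}$$

For the underlying distribution, write $\mathcal Q(x)=\mathbb E\,Q(x,\xi)$, $F(x)=c^\top x+\mathcal Q(x)$ and $v^*=\min_XF$. Three assumptions are in force in all results.

**Assumption 1.** The sets $X\subset\mathbb R^n$ and $\Xi$ are full-dimensional polytopes, $Y\subset\mathbb Z^{m_1}$ is finite, the maps $q_1,W_1,h$ are affine, and $Q$ is finite on $X\times\Xi$.

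**Assumption 2.** The vector $\xi$ has a density $f$ that is Lipschitz continuous on $\Xi$.

**Assumption 3.** For $y\in Y$, let $P_y$ be the set of $(x,\xi)\in X\times\Xi$ at which $y$ extends to a feasible solution of (1b). Each nonempty $P_y$ is cut out of $X\times\Xi$ by finitely many linear inequalities that all involve $\xi$.

Assumption 1 gives constants $L$ and $M\ge1$ with $L\le Q\le L+M$. Assumption 3 says that the discontinuities of $Q(\cdot,\xi)$ move with the data. By Farkas' lemma, it holds if every constraint containing $x$ has, as its right-hand side, a coordinate of $\xi$ used nowhere else. Integer first-stage variables are discussed in Remark 1.

Let $\omega(u)=(u^+,u^-)\in\mathbb R^{2n}$ collect the positive and negative parts of $u\in\mathbb R^n$. Deng and Xie (2024) show that at every $\hat x\in X$, each scenario has a valid *ReLU Lagrangian cut*

$$\theta\ge Q_s(\hat x)+\pi_s^\top\omega(x-\hat x).\tag{2}$$

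Their Algorithm 2 aggregates these cuts over the scenarios and adds the result to a master problem. Since the scenarios usually come from a sample, it is natural to ask: **what becomes of the aggregated cut, and of the method, as $N$ grows?** The functions $\mathcal Q_N$ converge uniformly to a Lipschitz function, so one might expect both to stabilize. We show that they do not, and we determine the rates at which they deteriorate.

### 1.1. Related literature

Lagrangian cuts are tight for binary first-stage decisions (Zou et al. 2019). For continuous decisions, Ahmed et al. (2022) use reverse norm and augmented Lagrangian cuts, and prove convergence for Lipschitz recourse functions. Their approach builds on the exact duality of Feizollahi et al. (2017). Deng and Xie (2024) introduce the cuts (2), which contain the tight members of these families, and prove strong duality without a Lipschitz assumption.

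Later work concentrates on choosing among the many dual solutions. Yang and Yang (2025) select tight, Pareto-optimal cuts in a lifted space. Bansal and Küçükyavuz (2026) normalize the ReLU dual and observe computationally that insisting on tightness can weaken the approximation. Zhang and Jiang (2026) use ReLU cuts in a dual decomposition scheme, with a convergence theorem that requires uniformly Lipschitz cuts. These analyses keep the scenario set fixed.

For discontinuous recourse, the best iteration bound known to us is due to Zhang and Sun (2022). They regularize the recourse functions with penalties that are assumed to be exact. For two stages and a common penalty $\sigma$, their bound has order $(\sigma/\epsilon)^n$. We show in Section 2.3 that large samples force $\sigma=\Omega(1/\epsilon)$, even if only accuracy $\epsilon$ is required. That bound is then no better than $\epsilon^{-2n}$.

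Several of our tools are classical. Schultz (1993) shows that integration against a suitable density makes integer recourse Lipschitz continuous. Logarithmic centering and stable limits are standard for sums with tails of index one (Feller 1971), as is the trimming of heavy-tailed sums. Minkowski averages are treated through support functions, following Artstein and Vitale (1975). Counting evaluations by packings and by the integral of $(F-v^*+\epsilon)^{-n}$ comes from Lipschitz optimization (Hansen et al. 1991, Bachoc et al. 2021). There the slope is given, whereas here it must be derived from the scenario subproblems.

### 1.2. Summary of contributions

1) We determine the limit law of the set of all tight aggregated cuts at a generic point (Theorem 1). The coefficients diverge like $-\kappa\ln N$, and no selection rule improves on this leading term.

2) Under the continuous distribution, the best cut with gap $\delta$ has coefficients $-\kappa\ln(1/\delta)+O(1)$. A common penalty must be of order at least $1/\delta$ to achieve the same gap (Theorem 2).

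3) Under a local jump condition, we find the minimum number of aggregated cuts certifying accuracy $\epsilon$, up to constants, both with and without tightness (Theorem 3). With tightness, it is proportional to $\ln^nN$. The standard cutting plane method also needs $\Omega(\ln^nN)$ iterations on monotone capacity models (Theorem 4).

4) We give a trimmed method that takes $O((\epsilon^{-1}\ln\epsilon^{-1})^n)$ iterations, needs no penalty parameter, and matches the lower bound of Theorem 3 (Theorem 5).

**Organization.** Section 2 treats the cut coefficients, and Section 3 the number of cuts. Section 4 presents the trimmed method, and Section 5 concludes. Proofs appear in Appendix A.

**Notation.** We write $[N]=\{1,\dots,N\}$. Vectors $\pi=(\pi^+,\pi^-)\in\mathbb R^{2n}$ are also indexed by the directions $e\in E=\{\pm e_1,\dots,\pm e_n\}$, so that $\omega(u)_e=(e^\top u)^+$. Vector inequalities are componentwise. The symbol $d_H$ denotes Hausdorff distance in the maximum norm, and $O_P(1)$ means bounded in probability. The letter $C$ denotes a positive constant that may change from line to line. It depends on the instance, but not on $N$, the sample or the accuracy. We write $a\asymp b$ for $b/C\le a\le Cb$.

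## 2. The Logarithmic Law for ReLU Lagrangian Cuts

### 2.1. Preliminary: walls and jump rates

The simplest integer recourse function already shows the mechanism.

**Example 1.** Let $X=[0,1]$, let $\xi$ be uniform on $[0,1]$, and let $Q(x,\xi)=\min\{y\in\{0,1\}:y\ge\xi-x\}$. Then $\mathcal Q(x)=1-x$. Fix $\hat x\in(0,1)$. If $\xi_s>\hat x$, the best coefficient in (2) is $\pi_s^+=-1/(\xi_s-\hat x)$, and otherwise it is $0$. Each coefficient is finite, but their mean is $-\infty$. ◇

In general, we call a hyperplane of $\mathbb R^n\times\mathbb R^d$ a *wall* if it bounds one of the inequalities in Assumption 3 or one of the facet inequalities of $\Xi$. We list each wall twice, once for each orientation, as the zero set of

$$\ell_j(x,\xi)=b_j^\top\xi-a_j^\top x+\ell_j^0,\qquad\|b_j\|_2=1.$$

The opposite orientation has index $-j$. Let $S_j(x)$ be the set of $\zeta\in\Xi$ such that $(x,\zeta)$ lies on wall $j$ and on no other wall. If $a_j\neq0$, such a $\zeta$ is interior to $\Xi$, and we define the *drop*

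$$J_j(x,\zeta)=\lim_{t\downarrow0}Q(x,\zeta+tb_j)-Q(x,\zeta)\in[0,M].$$

All sums over $j$ below run over the indices with $a_j\ne0$.

**Definition 1 (Jump Rates).** For $x\in X$, let

$$w_j(x)=\int_{S_j(x)}J_j(x,\zeta)f(\zeta)\,d\zeta,\qquad\kappa(x)=\sum_jw_j(x)\,\omega(a_j)\in\mathbb R^{2n}_+,$$

where $d\zeta$ is $(d-1)$-dimensional measure.

Thus $\kappa_e(x)$ measures the expected drop per unit of movement in direction $e$. It vanishes when $Q$ is continuous.

**Definition 2 (Regular Points).** An interior point $\hat x$ of $X$ is *regular* if distinct walls have distinct slices $\{\xi:\ell_j(\hat x,\xi)=0\}$.

All interior points outside finitely many hyperplanes are regular.

### 2.2. The limit of the admissible coefficients

Fix $\hat x$, and let

$$\Pi(\xi)=\big\{\pi:\ Q(\hat x,\xi)+\pi^\top\omega(x-\hat x)\le Q(x,\xi)\ \ \forall x\in X\big\}.$$

This is the set of admissible coefficients of Deng and Xie (2024). The Minkowski average $\Pi_N=\frac1N\sum_{s\in[N]}\Pi(\xi_s)$ contains the aggregated coefficients produced by every possible selection rule.

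A *Landau variable* has characteristic function $\exp\Psi(\tau)$, where $\Psi(\tau)=-\frac{\pi}{2}|\tau|-\mathrm i\tau\ln|\tau|$.

**Theorem 1.** *Let $\hat x$ be regular. There exist a deterministic closed convex set $\Pi_\infty$, with $d_H(\Pi_\infty,-\mathbb R_+^{2n})<\infty$, and random vectors $Z_N$ such that*

$$d_H\big(\Pi_N,\ \Pi_\infty-\kappa(\hat x)\ln N-Z_N\big)\to0\quad\text{almost surely.}$$

*The vectors $Z_N$ converge in distribution to $\sum_jw_j(\hat x)\,\mathcal Z_j\,\omega(a_j)$, where the $\mathcal Z_j$ are independent Landau variables.*

*Proof.* See Appendix A.2. □

The shape of $\Pi_N$ therefore converges, while its position drifts to infinity whenever $\kappa(\hat x)\neq0$.

**Corollary 1.** *Let $\hat x$ be regular.*

*(i) Uniformly over $\pi\in\Pi_N$, we have $\pi\le-\kappa(\hat x)\ln N+O_P(1)$. For a fixed $\lambda>0$, maximizing $\lambda^\top\pi_s$ in each scenario gives $\pi=-\kappa(\hat x)\ln N+O_P(1)$.*

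*(ii) If $m_2=0$, then $\nabla\mathcal Q(\hat x)=\kappa^-(\hat x)-\kappa^+(\hat x)$. If also $T\ge0$, the maximizing cut in (i) satisfies*

$$\pi^+=(\ln N)\,\nabla\mathcal Q(\hat x)+O_P(1),\qquad\pi^-=O_P(1).$$

*Proof.* See Appendix A.3. □

The divergence comes from requiring validity in each scenario separately. The sample average itself has tight cuts of bounded slope.

**Proposition 1.** *For every $\hat x\in X$, every $N$ and every $\beta\in(0,1)$, with probability at least $1-\beta$,*

$$\mathcal Q_N(x)\ge\mathcal Q_N(\hat x)-(C/\beta)\|x-\hat x\|_1\qquad\forall x\in X.$$

*Proof.* See Appendix A.3. □

### 2.3. Nearly tight cuts and regularization

A *decomposable cut for $\mathcal Q$* at $\hat x$ is a pair of integrable functions $\alpha(\xi),\pi(\xi)$ such that $\alpha(\xi)+\pi(\xi)^\top\omega(\cdot-\hat x)\le Q(\cdot,\xi)$ on $X$ almost surely. Its *gap* is $\mathcal Q(\hat x)-\mathbb E\,\alpha(\xi)$.

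**Theorem 2.** *Let $\hat x$ be regular and $\delta\in(0,1)$. The following hold with $C$ depending on $\hat x$.*

*(i) Every decomposable cut with gap at most $\delta$ satisfies $\mathbb E\,\pi\le-\kappa(\hat x)\ln(1/\delta)+C\mathbf 1$. Some such cut satisfies $\mathbb E\,\pi\ge-\kappa(\hat x)\ln(1/\delta)-C\mathbf 1$.*

*(ii) If $\kappa(\hat x)\ne0$, $\sigma\ge0$ and $\pi(\xi)\ge-\sigma\mathbf 1$ almost surely, then the gap is at least $1/(C(1+\sigma))$.*

*Proof.* See Appendix A.4. □

When $\kappa(\hat x)\ne0$, part (i) shows that the ReLU dual under the continuous distribution has no duality gap and no integrable optimal solution.

Part (ii) applies to the regularized function $Q^\sigma(x,\xi)=\min_{x'\in X}\{Q(x',\xi)+\sigma\|x-x'\|_1\}$, with $\alpha=Q^\sigma(\hat x,\xi)$ and $\pi=-\sigma\mathbf 1$. Suppose that some minimizer of $F$ is regular and has $\kappa\neq0$. By the law of large numbers at that minimizer, the regularized sample optimum has limit superior at most $v^*-1/(C(1+\sigma))$. Accuracy $\epsilon$ therefore requires $\sigma=\Omega(1/\epsilon)$, as stated in Section 1.1.

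## 3. The Number of Aggregated Cuts

Theorem 1 concerns a point fixed before sampling. In this section, both the points and the coefficients may depend arbitrarily on the sample.

### 3.1. Smallest certificates

**Definition 3 (Aggregated Cuts).** An *aggregated cut* with center $\hat x\in X$ is a function $R=\frac1N\sum_sR_s$, where $R_s(x)=\alpha_s+\pi_s^\top\omega(x-\hat x)$ and $R_s\le Q_s$ on $X$. It is *tight* if $\alpha_s=Q_s(\hat x)$ for all $s$, and *linear* if every $R_s$ is affine.

This class includes averages of Benders, Lagrangian, $\ell_1$ augmented Lagrangian and normalized ReLU optimality cuts.

**Definition 4 (Certificates).** An *$\epsilon$-certificate* is a finite family of aggregated cuts with $c^\top x+\max_RR(x)\ge v_N-\epsilon$ on $X$. Let $K_N(\epsilon)$ be the least number of nonlinear cuts in an $\epsilon$-certificate. Let $K_N^{\rm tight}(\epsilon)$ be the same minimum when the nonlinear cuts must be tight.

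Linear cuts are thus free of charge. Put $\Delta=F-v^*$ and $\psi(t)=t/\ln(3+1/t)$, and define

$$I(\epsilon)=\int_X\frac{dx}{(\Delta(x)+\epsilon)^n},\qquad I_{\log}(\epsilon)=\int_X\frac{dx}{\psi(\Delta(x)+\epsilon)^n}.$$

**Theorem 3.** *Suppose that every minimizer $x^*$ of $F$ is interior to $X$ and has $\kappa(x^*)>0$. There is $\epsilon_0>0$ such that, for each $\epsilon\in(0,\epsilon_0]$, almost surely for all large $N$,*

$$K_N^{\rm tight}(\epsilon)\asymp I(\epsilon)\,\ln^nN,\qquad K_N(\epsilon)\asymp I_{\log}(\epsilon).$$

*Both upper bounds hold without the condition on the minimizers.*

*Proof.* See Appendix A.6. □

**Example 2.** Let $X=[0,1]^n$ and $c=0$. Charge one unit for each shortage and each surplus:

$$Q(x,\xi)=\min\Big\{\sum_i(y_i+y_i'):\ y_i\ge\xi^i-x_i,\ \ y_i'\ge x_i-\xi^{n+i},\ \ y,y'\in\{0,1\}^n\Big\}.$$

Let the coordinates $\xi^i$ and $\xi^{n+i}$ be independent, with densities $1+\chi$ and $1-\chi$ on $[0,1]$. At interior points, $\kappa_i^\pm(x)=1\pm\chi(x_i)$ and $\partial_iF(x)=-2\chi(x_i)$.

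For $\chi(t)=1-2t$, the objective is a strongly convex quadratic, with $\Delta(x)=2\|x-\frac12\mathbf 1\|_2^2$. Nevertheless,

$$K_N^{\rm tight}(\epsilon)\asymp\epsilon^{-n/2}\ln^nN,\qquad K_N(\epsilon)\asymp\epsilon^{-n/2}\ln^n(1/\epsilon).$$

For $\chi(t)=(\frac13-t)^+-(t-\frac23)^+$, the minimizers fill the cube $[\frac13,\frac23]^n$, and $K_N(\epsilon)\asymp(\epsilon^{-1}\ln\epsilon^{-1})^n$. ◇

### 3.2. Monotone recourse

In capacity models, increasing $x$ never increases the recourse cost. Drops then occur only in the positive directions, and the lower bounds of Theorem 3 do not apply. The factor $\ln^nN$ still appears in the *tight single-cut method*. This method starts from $\min\{c^\top x+\theta:x\in X,\ \theta\ge L\}$ and repeatedly adds a tight aggregated cut centered at an optimal solution of the current master problem.

**Theorem 4.** *Let $X=[0,1]^n$, $c>0$, and $\kappa^+(x)>0$ for all $x\in X$. Let $0<\epsilon\le(v^*-L)/2$. Almost surely for all large $N$, every run of the tight single-cut method adds at least $(\ln N)^n/C$ cuts before its lower bound reaches $v_N-\epsilon$.*

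*Proof.* See Appendix A.7. □

**Example 3.** Let $\xi$ be uniform on $[-1,2]^n$, and let $Q(x,\xi)=\min\{\mathbf 1^\top y:2y\ge\xi-x,\ y\in\{0,1\}^n\}$ with $L=0$. Then $\kappa^+=\frac13\mathbf 1$ on $[0,1]^n$. Theorem 4 applies for every $c>0$, although $F$ is affine. ◇

## 4. Trimmed ReLU Lagrangian Cuts

The divergence is caused by the few scenarios that have a wall very near the incumbent. Algorithm 1 gives up tightness in those scenarios, and spends at most half of the current violation in doing so.

Define the *steepness* of $\pi$ as $\max\{0,\max_e(-\pi_e)\}$. Let $\rho(x,\xi)$ be the least steepness of a tight cut for $Q(\cdot,\xi)$ at $x$. It is finite, because every $y$ that is infeasible at $x$ is infeasible nearby.

**Algorithm 1 (Trimmed ReLU Lagrangian cuts).**

1. Initialize the master problem as $\min\{c^\top x+\theta:x\in X,\ \theta\ge L\}$, and set $k=1$.
2. Solve the master problem to obtain $(x^k,\theta^k)$. Compute $\gamma_k=\mathcal Q_N(x^k)-\theta^k$. If $\gamma_k\le\epsilon$, return $x^k$.
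3. For each $s$, find a cut (2) at $x^k$ of steepness at most $2\rho(x^k,\xi_s)+1$.
4. Replace the $\lfloor N\gamma_k/(2M)\rfloor$ steepest of these cuts by $\theta\ge L$.
5. Add the average of the $N$ cuts to the master problem, increase $k$, and go to Step 2.

Step 3 can be carried out by testing reverse norm cuts with slopes $1,2,4,\dots$. Any valid strengthening that only increases coefficients may follow. The returned point is $\epsilon$-optimal for (1a), and the cuts form an $\epsilon$-certificate.

**Theorem 5.** *Let $\epsilon,\beta\in(0,\frac12]$.*

*(i) If $N\ge C\epsilon^{-1}\ln(1/(\epsilon\beta))$, then with probability at least $1-\beta$, every run of Algorithm 1 stops within $C(\epsilon^{-1}\ln\epsilon^{-1})^n$ iterations.*

*(ii) Almost surely for all large $N$, every run stops within $C\,I_{\log}(\epsilon)$ iterations.*

*Proof.* See Appendix A.8. □

On the instances of Theorem 3, part (ii) matches the best certificate that could be built with full knowledge of the sample. Example 2 shows that the logarithm in part (i) cannot be removed by any method using aggregated cuts.

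**Remark 1.** Suppose the first stage also has bounded integer variables, and the assumptions hold once their values are fixed. A cut valid for one integer assignment extends to all others if the integer coordinates receive sufficiently negative coefficients. Theorem 1 therefore describes the coefficients of the continuous variables in that setting as well.

**Remark 2.** Suppose the master problem keeps one variable $\theta_s\ge L$ per scenario and receives all cuts from Step 3. These constraints imply the trimmed cut, so the proof of Theorem 5 applies unchanged. In the setting of Theorem 3 or 4, the ratio between the iteration counts of the tight single-cut and multi-cut methods thus grows at least like $\ln^nN$. Trimming achieves the same bound as the multi-cut method with one cut per iteration.

## 5. Conclusion

Under sampling, tightness in every scenario forces aggregated ReLU Lagrangian cuts to have slope $\kappa\ln N$. Under the jump conditions of Section 3, it also forces at least order $\ln^nN$ cuts. Allowing a gap $\delta$ replaces $\ln N$ by $\ln(1/\delta)$, and trimming turns this observation into a method of optimal order.

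Our constants depend on the instance, the lower bounds are asymptotic in $N$, and we have not tested Algorithm 1 numerically. Models made continuous by a large overflow penalty have $\kappa=0$. How their cuts behave when the penalty grows with $N$ remains open, as does the multistage case.

## Appendix A. Proofs

### A.1. Structure of the recourse function

Choose $A\ge1$ so that every nonzero entry of every $a_j$ has absolute value in $[1/A,A]$. By linear programming duality,

$$Q(x,\xi)=\min\{G_y(x,\xi):\ y\in Y,\ (x,\xi)\in P_y\},$$

where each $G_y$ is a maximum of finitely many affine functions. Let $\Lambda$ be a common Lipschitz constant of the $G_y$ for the norm $\|x\|_1+\|\xi\|_2$.

The set of feasible $y$ depends only on the signs of the $\ell_j$, and it can only grow when a sign becomes zero. Suppose a convex set $O$ meets no wall other than $j$. Then there are $\Lambda$-Lipschitz functions $G^+,G^0$ such that, on $O\cap(X\times\Xi)$,

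$$Q=G^+\ \text{ where }\ell_j>0,\qquad Q=G^0\ \text{ where }\ell_j=0,\qquad Q\ge G^0\ \text{ everywhere}.\tag{3}$$

The drop on the wall is $G^+-G^0$.

Let $D(x,\xi)=\min\{|\ell_j(x,\xi)|:a_j\ne0\}$, with $\min\emptyset=\infty$. No sign changes between $x$ and $x'$ if $D(x,\xi)>A\|x'-x\|_1$. Hence

$$|Q(x',\xi)-Q(x,\xi)|\le\Lambda\|x'-x\|_1+M\,\mathbb 1\{D(x,\xi)\le A\|x'-x\|_1\},\tag{4}$$

$$\rho(x,\xi)\le\Lambda+AM/D(x,\xi).\tag{5}$$

Since $f$ is bounded and $\|b_j\|_2=1$, we have $\mathbb P(D(x,\xi)\le t)\le Ct$ for all $x$ and $t>0$. Taking expectations in (4) shows that $F$ is Lipschitz continuous.

### A.2. Proof of Theorem 1

In A.2–A.4 we suppress the argument $\hat x$, and constants may depend on it. Choose $r_0\in(0,1]$ so that the $\ell_1$-ball of radius $r_0$ about $\hat x$ lies in $X$. Let $D_2(\xi)$ be the second smallest value of $|\ell_j(\hat x,\xi)|$ over all walls, each counted once. Put

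$$r(\xi)=\min\{r_0,\ D_2(\xi)/(2A)\}.$$

By regularity, the slices of two walls are either nonparallel or a positive distance apart. Therefore $\mathbb P(D_2\le t)\le Ct^2$, and $\mathbb E[1/r(\xi)]<\infty$.

Call $\xi\in\Xi$ *critical* if $0<D(\xi)<r(\xi)/A$. A critical $\xi$ has a unique index $j$ with $\ell_j(\hat x,\xi)=D(\xi)=:t$. Put $\zeta=\xi-tb_j$. Since $Ar(\xi)+t<D_2(\xi)$, the set

$$O=\{x:\|x-\hat x\|_1\le r(\xi)\}\times[\zeta,\xi]$$

meets no other wall. In particular, $\zeta\in S_j$. Define

$$g(\xi)=\frac{J_j(\zeta)}{t}\,\omega(a_j)$$

for critical $\xi$, and $g(\xi)=0$ otherwise. The first lemma shows that $g$ captures all of $\Pi(\xi)$ up to an integrable error.

**Lemma 1.** *With $\nu(\xi)=C/r(\xi)$, almost surely*

$$-\nu(\xi)\mathbf 1-\mathbb R_+^{2n}\ \subseteq\ \Pi(\xi)+g(\xi)\ \subseteq\ \nu(\xi)\mathbf 1-\mathbb R_+^{2n}.$$

*Proof.* We may assume that $D$ and $r$ are positive. By (4), a short step in direction $e$ shows that every $\pi\in\Pi(\xi)$ has $\pi_e\le\Lambda$. If $\xi$ is not critical, (5) gives $\rho\le\Lambda+A^2M/r$, and both inclusions follow.

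Let $\xi$ be critical, and write $\partial(u)=Q(\hat x+u,\xi)-Q(\hat x,\xi)$ for $\hat x+u\in X$. We use (3) on $O$ and distinguish three cases.

- If $\|u\|_1>r$, then $\partial(u)\ge-(M/r)\|u\|_1$.
- If $\|u\|_1\le r$ and $a_j^\top u<t$, then $\partial(u)\ge-\Lambda\|u\|_1$.
- If $\|u\|_1\le r$ and $a_j^\top u\ge t$, then $\partial(u)\ge G^0(\hat x+u,\xi)-G^+(\hat x,\xi)$, with equality when $a_j^\top u=t$. The right side differs from $-J_j(\zeta)$ by at most $\Lambda\|u\|_1+2\Lambda t\le3A\Lambda\|u\|_1$.

In the third case, $\omega(a_j)^\top\omega(u)=\sum_i(a_{ji}u_i)^+\ge t$, so $g^\top\omega(u)\ge J_j(\zeta)$. Thus $\partial(u)\ge-(g+\nu\mathbf 1)^\top\omega(u)$ in all cases, which is the first inclusion.

If $g_e>0$, put $\tau=t/(e^\top a_j)\le At<r$. The equality in the third case gives

$$\partial(\tau e)/\tau\le-g_e+3A\Lambda.\tag{6}$$

Hence $\pi_e\le-g_e+3A\Lambda$ for all $\pi\in\Pi(\xi)$, which completes the second inclusion. □

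For $\zeta\in S_j$ and $t\in(0,1)$, let $m_j(\zeta,t)=f(\zeta+tb_j)$ if $\zeta+tb_j$ is critical with index $j$, and let $m_j(\zeta,t)=0$ otherwise. The map $(\zeta,t)\mapsto\zeta+tb_j$ preserves measure, so $m_j$ is the density of the critical scenarios of index $j$. We claim that

$$\int_{S_j}|m_j(\zeta,t)-f(\zeta)|\,d\zeta\le Ct.\tag{7}$$

It suffices to consider small $t$. If $|\ell_{j'}(\hat x,\zeta)|>3A^2t$ for all other walls, then $\zeta+tb_j$ lies in $\Xi$ and is critical with index $j$. The integrand is then at most $Ct$ by Assumption 2. By regularity, the remaining $\zeta$ have measure at most $Ct$. This proves (7).

*Convergence of the shape.* Let $H_\xi$ be the support function of $\Pi(\xi)+g(\xi)$, restricted to the unit simplex of $\mathbb R^{2n}$. It is Borel in $\xi$, because the graph of $\Pi$ is semialgebraic, and $|H_\xi|\le\nu(\xi)$ by Lemma 1. It is continuous on the simplex, since a closed convex function is continuous on any polytope in its domain (Rockafellar 1970, Theorem 10.2).

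Sample means of continuous random functions on a compact set, dominated by an integrable variable, converge uniformly almost surely (Jennrich 1969, Theorem 2). Thus $\frac1N\sum_sH_{\xi_s}\to\mathbb EH_\xi$ uniformly. The limit is continuous and convex, so it is the support function of a closed convex set $\Pi_0=\Pi_0-\mathbb R_+^{2n}$.

For convex sets that are closed downward, $d_H$ is the uniform distance between the support functions on the simplex. With $\bar g_N=\frac1N\sum_sg(\xi_s)$, we obtain

$$d_H(\Pi_N+\bar g_N,\Pi_0)\to0\ \text{ almost surely},\qquad d_H(\Pi_0,-\mathbb R_+^{2n})\le\mathbb E\nu.\tag{8}$$

*Convergence of the position.* Fix $\vartheta\in\mathbb R^{2n}$. Put $\tau_j=\vartheta^\top\omega(a_j)$ and $\varphi_N=\mathbb E\exp(\mathrm i\vartheta^\top g/N)$. Then

$$N(\varphi_N-1)=\sum_j\int_{S_j}\int_0^1N\Big(\exp\frac{\mathrm iJ_j(\zeta)\tau_j}{Nt}-1\Big)m_j(\zeta,t)\,dt\,d\zeta.$$

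Split $m_j$ into $f(\zeta)$ and $m_j-f(\zeta)$. The second part of the integrand is bounded by $M|\tau_j|\,|m_j-f(\zeta)|/t$, which is integrable by (7). By dominated convergence, its integral tends to $\mathrm i$ times a real linear function of $\vartheta$.

For the first part we use the identity

$$\int_0^\infty\big(\exp(\mathrm i\tau u)-1-\mathrm i\tau u\,\mathbb 1\{u\le1\}\big)u^{-2}\,du=\Psi(\tau)+\mathrm ic_0\tau,$$

where $c_0$ is a real constant (Sato 1999, Lemma 14.11). Substituting $u=1/(Nt)$ gives

$$\int_0^1N\Big(\exp\frac{\mathrm i\tau}{Nt}-1\Big)dt=\mathrm i\tau\ln N+\Psi(\tau)+\mathrm ic_0\tau+O(\tau^2/N).$$

Take $\tau=J_j(\zeta)\tau_j$ and integrate against $f(\zeta)$. Since $\Psi(w\tau)=w\Psi(\tau)-\mathrm i\tau w\ln w$ for $w\ge0$, there is a fixed $\mu\in\mathbb R^{2n}$ with

$$N(\varphi_N-1)=\mathrm i\vartheta^\top(\kappa\ln N+\mu)+\sum_j\Psi(w_j\tau_j)+o(1).$$

In particular $N|\varphi_N-1|^2\to0$, so $N\ln\varphi_N$ has the same expansion. By Lévy's continuity theorem, $Z_N=\bar g_N-\kappa\ln N-\mu$ has the stated limit. Setting $\Pi_\infty=\Pi_0-\mu$ in (8) proves the theorem. □

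### A.3. Proofs of Corollary 1 and Proposition 1

*Corollary 1(i).* By Lemma 1, every admissible $\pi_s$ has $\pi_s+g(\xi_s)\le\nu(\xi_s)\mathbf 1$. A maximizer also has $\lambda^\top(\pi_s+g(\xi_s))\ge-\nu(\xi_s)\lambda^\top\mathbf 1$. Its distance from $-g(\xi_s)$ is therefore at most a constant multiple of $\nu(\xi_s)$. Now average, and use $\mathbb E\nu<\infty$ and $\bar g_N=\kappa\ln N+O_P(1)$.

*Corollary 1(ii).* When $m_2=0$, the $G_y$ do not depend on $x$. Let $u$ be small, and discard the event $r(\xi)\le A^2\|u\|_1$, whose probability is $O(\|u\|_1^2)$. Almost every remaining $\xi$ has $\partial(u)=0$ unless it is critical with $t<a_j^\top u$. In that case $\partial(u)=J_{-j}(\zeta)-J_j(\zeta)+O(t)$. By (7),

$$\mathcal Q(\hat x+u)-\mathcal Q(\hat x)=\sum_j(w_{-j}-w_j)(a_j^\top u)^++O(\|u\|_1^2)=-\sum_jw_ja_j^\top u+O(\|u\|_1^2).$$

The gradient formula follows from $\sum_jw_ja_j=\kappa^+-\kappa^-$.

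If $T\ge0$, then $Q$ is nonincreasing in $x$. A positive drop $J_j(\zeta)$ with $a_{ji}<0$ would give $Q(\hat x+te_i,\zeta)>Q(\hat x,\zeta)$ for small $t>0$, by (3). Hence $\kappa^-=0$, and part (i) gives the claim. □

*Proposition 1.* If $D\equiv\infty$, the claim follows from (4). Otherwise $D(\hat x,\xi)$ has a continuous distribution function $\Gamma$ with $\Gamma(t)\le Ct$. By the theorem of Daniels (1945), the empirical distribution function is everywhere at most $\Gamma/\beta$ with probability $1-\beta$. On this event, average (4) over the sample. □

### A.4. Proof of Theorem 2

Let $\eta(\xi)=Q(\hat x,\xi)-\alpha(\xi)\ge0$, so that the gap is $\mathbb E\eta$. Validity at $\hat x+\tau e$ gives $\pi_e\le(\partial(\tau e)+\eta)/\tau$. Taking $\tau=r_0$ yields $\pi_e\le(M+\eta)/r_0$. When $g_e>0$, taking $\tau$ as in (6) yields

$$\pi_e\le-g_e+3A\Lambda+A\eta/D.\tag{9}$$

(i) By (7),

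$$\mathbb E[g\,\mathbb 1\{D\ge\delta\}]=\sum_j\omega(a_j)\int_\delta^1\frac{w_j+O(t)}{t}\,dt=\kappa\ln(1/\delta)+O(1).$$

Use (9) on $\{g_e>0,\ D\ge\delta\}$, and use $\pi_e\le(M+\eta)/r_0$ elsewhere. Since $\mathbb E\eta\le\delta$, the upper bound follows.

For the converse, choose $C'\ge1$ with $M\,\mathbb P(D<\delta/C')\le\delta$ for all $\delta$. Take $(\alpha,\pi)=(L,0)$ when $D<\delta/C'$. Otherwise take the tight cut $\pi=-g-\nu\mathbf 1$ from Lemma 1. The gap is at most $\delta$, and the last display at $\delta/C'$ gives the bound on $\mathbb E\pi$.

(ii) Choose $e$ with $\kappa_e>0$. On $\{g_e>0\}$, inequality (9) gives $A\eta\ge Dg_e-(\sigma+3A\Lambda)D$. Integrating over $\{g_e>0,\ D\le t\}$ and using (7), we get

$$A\,\mathbb E\eta\ge\kappa_et-C(1+\sigma)t^2.$$

Take $t$ to be a sufficiently small constant multiple of $1/(1+\sigma)$. □

### A.5. Estimates that are uniform in the center

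**Lemma 2.** *There is $C_1\ge1$ such that, for $t_0\in(0,1]$, the event*

$$\mathcal E(t_0):\qquad\#\{s:D(x,\xi_s)\le t\}\le C_1Nt\quad\forall x\in X,\ t\ge t_0$$

*has probability at least $1-Ct_0^{-1}\exp(-Nt_0)$. On this event,*

$$\frac1N\sum_{s:\,D(x,\xi_s)>t}\frac1{D(x,\xi_s)}\le C\ln(3+1/t)\qquad\forall x\in X,\ t\ge t_0.\tag{10}$$

*Almost surely, $\mathcal E(3\ln N/N)$ holds for all large $N$, and $\sup_X|F_N-F|\to0$.*

*Proof.* For each $j$, cover the range of $b_j^\top\xi$ by at most $C/t_0$ consecutive intervals of length $t_0$. Each has probability at most $C_0t_0$ for a constant $C_0$. A binomial variable with mean at most $m$ exceeds $k$ with probability at most $\exp(2m-k)$. So, with the stated probability, each interval contains at most $(2C_0+1)Nt_0$ samples.

The condition $|\ell_j(x,\xi_s)|\le t$ confines $b_j^\top\xi_s$ to at most $4t/t_0$ of these intervals, which gives $\mathcal E(t_0)$. In (10), each range $2^kt<D\le2^{k+1}t$ contributes at most $2C_1$, and the terms with $D>1$ contribute at most $1$.

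The Borel–Cantelli lemma gives $\mathcal E(3\ln N/N)$ for all large $N$. Then (4) implies $|F_N(x')-F_N(x)|\le C(\|x'-x\|_1+\ln N/N)$. The law of large numbers on a countable dense set now yields uniform convergence. □

The next lemma is the source of the lower bounds in Theorems 3 and 4.

**Lemma 3.** *Let $e\in E$, and let $X'\subseteq X$ be compact with $\kappa_e>0$ on $X'$. For each sufficiently small $r_1>0$, there is $C$ such that the following holds almost surely for all large $N$. Let $x\in X$ be within $\ell_1$-distance $r_1$ of $X'$, with $x+2r_1e\in X$.*

*(a) Every tight aggregated cut centered at $x$ has $\frac1N\sum_s\pi_{s,e}\le-(\ln N)/C$.*

*(b) Let $N^{-1/3}\le r\le r_1$ and $x-re\in X$. If $R$ is an aggregated cut and each $R_s$ is affine on $[x-re,\ x+2r_1e]$, then*

$$\mathcal Q_N(x)-R(x)\ge r\ln(3+1/r)/C.$$

*Proof.* Fix $x^0\in X'$. There are $j$ and $\zeta^0\in S_j(x^0)$ with $e^\top a_j>0$, $f(\zeta^0)>0$ and $J_0:=J_j(x^0,\zeta^0)/2>0$. Let $B$ be the Euclidean ball of radius $\varrho$ about $\zeta^0$, and let $O=\{\|x-x^0\|_1\le\varrho\}\times B$. For small $\varrho$, the set $O$ meets no other wall, $f\ge f(\zeta^0)/2$ on $B$, and $\inf_OG^+-\sup_OG^0\ge J_0$.

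Cover $X'$ by finitely many open balls with such centers $x^0$ and radii $\varrho/(8A)$. Take $r_1$ smaller than all these radii, with $4\Lambda r_1\le J_0$ for each center. Each $x$ in the statement is then within $\varrho/(4A)$ of one of the centers, and we use the data of that center.

For $\xi_s\in B$, put $\tau_s=\ell_j(x,\xi_s)/(e^\top a_j)$. If $0<\tau_s<2r_1$, then (3) gives

$$Q_s(x+\tau_se)\le Q_s(x)-J_0,\qquad Q_s(x-re)\le Q_s(x)+\Lambda r,\tag{11}$$

where the second inequality is for $r$ as in (b).

For $t\le r_1$, let $\Sigma(t)=\{s:\xi_s\in B,\ t\le\tau_s<2t\}$. The condition on $\tau_s$ says that $b_j^\top(\xi_s-\zeta^0)$ lies in an interval of length at least $t/A$ inside $[-\varrho/2,\varrho/2]$. So $\mathbb P(s\in\Sigma(t))\ge2pt$ for a constant $p>0$.

An empirical distribution function deviates from its mean by more than $u$ somewhere with probability at most $2\exp(-2Nu^2)$ (Massart 1990). Apply this to the variable equal to $b_j^\top(\xi-\zeta^0)$ on $B$ and to $2\varrho$ elsewhere. Almost surely, the empirical frequencies of all intervals have error $O(\sqrt{\ln N/N})$. Hence, for all large $N$ and simultaneously for all $x$,

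$$|\Sigma(t)|\ge pNt\qquad\text{for }N^{-1/3}\le t\le r_1.\tag{12}$$

(a) Validity at $x+2r_1e$ gives $\pi_{s,e}\le M/(2r_1)$ for all $s$. For $s\in\Sigma(t)$, (11) gives $\pi_{s,e}\le-J_0/(2t)$. By (12), each of the disjoint sets $\Sigma(2^{-k}r_1)$ with $2^{-k}r_1\ge N^{-1/3}$ contributes at most $-pJ_0/2$ to the average. There are at least $\log_2(r_1N^{1/3})$ such sets.

(b) Let $s\in\Sigma(t)$ with $r\le t\le r_1$. Interpolating $R_s$ between $x-re$ and $x+\tau_se$, and using (11), gives

$$Q_s(x)-R_s(x)\ge\frac{r(J_0-\Lambda\tau_s)}{r+\tau_s}\ge\frac{rJ_0}{6t}.$$

For all other $s$ the left side is nonnegative. By (12), each of the disjoint sets $\Sigma(2^kr)$ with $r\le2^kr\le r_1$ contributes at least $pJ_0r/6$. Their number is $1+\lfloor\log_2(r_1/r)\rfloor\ge\ln(3+1/r)/C$. □

We also use two elementary facts. First, a ball of radius $\varrho\le1$ centered in $X$ meets $X$ in volume at least $\varrho^n/C$. Second, let $V(t)=\operatorname{vol}\{x\in X:\Delta(x)\le t\}$, and let $\phi$ be either $\psi$ or the identity. Then $\phi$ is increasing and $2\phi(t)\le\phi(2t)\le4\phi(t)$. Exchanging sum and integral gives

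$$\sum_{t\in\{\epsilon,2\epsilon,4\epsilon,\dots\}}\frac{V(5t)}{\phi(t)^n}\le2\int_X\frac{dx}{\phi(\max\{\epsilon,\Delta/5\})^n}\le C\int_X\frac{dx}{\phi(\Delta+\epsilon)^n}.\tag{13}$$

### A.6. Proof of Theorem 3

*Lower bounds.* Apply Lemma 3 to $X'=\arg\min F$ and all $e\in E$. Use a common $r_1$ so small that the $4r_1$-neighborhood of $X'$ lies in $X$. Choose $\epsilon_0$ so that $\{\Delta\le3\epsilon_0\}$ lies within distance $r_1$ of $X'$. We decrease $\epsilon_0$ below, depending only on the instance.

Fix $\epsilon\le\epsilon_0$, and write $\Delta_\epsilon=\Delta+\epsilon$ and $X_1=\{\Delta\le\epsilon_0\}$. Take $N$ so large that $\sup|F_N-F|\le\epsilon$ and $N^{-1/3}\le\min\{r_1,\psi(\epsilon)\}$.

Say that a cut $R$ *covers* $x$ if $c^\top x+R(x)\ge v_N-\epsilon$. If $R$ covers $x\in X_1$, then

$$\mathcal Q_N(x)-R(x)\le F_N(x)-v_N+\epsilon\le3\Delta_\epsilon(x)\le6\epsilon_0.\tag{14}$$

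For small $\epsilon_0$, Lemma 3(b) with $r=r_1$ shows that $R$ is not linear.

Let $\hat x$ be the center of $R$, put $r=\|x-\hat x\|_\infty$, and choose $e$ with $e^\top(x-\hat x)=r$. Every $R_s$ is affine on the half-line that starts at $x-re$ and has direction $e$. The same argument therefore gives $r<r_1$. By Lemma 3(b) and (14), either $r<N^{-1/3}$ or $r\ln(3+1/r)\le C\Delta_\epsilon(x)$. In the second case $r\le C\Delta_\epsilon(x)$, and so $r\le\psi(C\Delta_\epsilon(x))$. In both cases,

$$\|x-\hat x\|_1\le C\psi(\Delta_\epsilon(x)).\tag{15}$$

Since $\Delta$ is Lipschitz and $\psi(t)/t\to0$ as $t\downarrow0$, decreasing $\epsilon_0$ ensures that

$$\tfrac12\Delta_\epsilon(x)\le\Delta_\epsilon(\hat x)\le\tfrac32\Delta_\epsilon(x).\tag{16}$$

By (15) and (16), the integral of $\psi(\Delta_\epsilon)^{-n}$ over the part of $X_1$ covered by one cut is at most $C$. A certificate covers all of $X_1$, so

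$$K_N(\epsilon)\ge C^{-1}\int_{X_1}\psi(\Delta_\epsilon)^{-n}\,dx.$$

Now let $R$ be tight. By (16), $\Delta(\hat x)\le3\epsilon_0$, so Lemma 3(a) applies at $\hat x$ in every direction. Therefore

$$v_N-\epsilon\le F_N(\hat x)-\big((\ln N)/C-\|c\|_\infty\big)\|x-\hat x\|_1.$$

For large $N$, this gives $\|x-\hat x\|_1\le C\Delta_\epsilon(\hat x)/\ln N$. Using (16) again,

$$K_N^{\rm tight}(\epsilon)\ge C^{-1}(\ln N)^n\int_{X_1}\Delta_\epsilon^{-n}\,dx.$$

The set $X_1$ has positive volume, and both integrands are larger on $X_1$ than outside it. The two integrals over $X_1$ are thus at least a fixed fraction of $I_{\log}(\epsilon)$ and $I(\epsilon)$, respectively.

*Upper bounds.* The bound on $K_N(\epsilon)$ follows from Theorem 5(ii), which is proved independently in A.8. For tight cuts, we work on $\mathcal E(t_0)$ with $t_0=3\ln N/N$.

We first show that every $\ell_1$-ball with center $x\in X$ and radius $\varrho\in[t_0,1]$ contains a point $x'\in X$ with

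$$\frac1N\sum_s\rho(x',\xi_s)\le C\ln N.\tag{17}$$

Let $\eta\in(0,1)$. A scenario with $D(\cdot,\xi_s)\le\eta/N$ somewhere in the ball has $D(x,\xi_s)\le2A\varrho$. There are at most $2AC_1N\varrho$ such scenarios. For each, the points of the ball with $D(\cdot,\xi_s)\le\eta/N$ have volume at most $C\varrho^{n-1}\eta/N$. The total excluded volume is at most $C\eta\varrho^n$.

For a small constant $\eta$, some $x'\in X$ in the ball therefore has $D(x',\xi_s)>\eta/N$ for all $s$. By Lemma 2,

$$\frac1N\sum_s\frac1{D(x',\xi_s)}\le\frac{C_1t_0N}{\eta}+C\ln(3+1/t_0)\le C\ln N,$$

and (5) gives (17).

For $t\in\{\epsilon,2\epsilon,\dots\}$, let $X_t=\{t\le\Delta_\epsilon<2t\}$ and $\varrho_t=t/(C'\ln N)$, where $C'$ is a large constant. Only finitely many $X_t$ are nonempty, and for these $\varrho_t\in[t_0,1]$ when $N$ is large. A maximal $\varrho_t$-separated subset of $X_t$ has at most $CV(5t)\varrho_t^{-n}$ points. Move each by at most $\varrho_t$ to a point satisfying (17), and take there the tight cut with $\pi_s=-\rho(x',\xi_s)\mathbf 1$.

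Every $x\in X_t$ is within $2\varrho_t$ of one of these centers. If $\sup|F_N-F|\le\epsilon/4$, the corresponding cut satisfies

$$c^\top x+R(x)\ge F(x)-\epsilon/4-C\varrho_t\ln N\ge v^*+t/2-\epsilon\ge v_N-\epsilon.$$

The cuts thus form a certificate. By (13), their number is at most $C\,I(\epsilon)\ln^nN$. □

### A.7. Proof of Theorem 4

Apply Lemma 3 with $X'=X$, the directions $e_1,\dots,e_n$, and $r_1\le1/4$. The set

$$X_0=\{x\in[0,\tfrac12]^n:\ c^\top x\le(v^*-L)/4\}$$

has positive volume. For large $N$, we have $c^\top x+L<v_N-\epsilon$ on $X_0$. So once the lower bound reaches $v_N-\epsilon$, each $x\in X_0$ has a cut with $R(x)>L$.

Take the first such cut. Let $\hat x$ be its center and $\pi$ its averaged coefficient vector, and put $u=x-\hat x$. The point $(x,L)$ was feasible in the master problem that produced $\hat x$. Hence $c^\top u\ge0$, and since $c>0$, we get $\|u^-\|_1\le C\|u^+\|_1$.

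If $u_i>0$, then $\hat x_i\le\frac12$, and Lemma 3(a) gives $\pi_i^+\le-(\ln N)/C$. If $u_i<0$, validity at $\hat x+u_ie_i\in X$ gives $\pi_i^-u_i^-\le M$. Therefore

$$L<R(x)\le L+(n+1)M-\|u^+\|_1(\ln N)/C.$$

It follows that $\|u\|_1\le C/\ln N$. Balls of this radius about the centers cover $X_0$, and comparing volumes proves the theorem. □

### A.8. Proof of Theorem 5

We work on $\mathcal E(t_0)$ with $t_0=\epsilon/(2MC_1)$. By Lemma 2, this event has probability at least $1-\beta$ in part (i), and it holds for all large $N$ in part (ii).

Consider an iteration $k$ that does not stop, and put $t'=\gamma_k/(2MC_1)\ge t_0$. At most $\lfloor N\gamma_k/(2M)\rfloor$ scenarios have $D(x^k,\xi_s)\le t'$. Step 4 keeps the least steep cuts, so their total steepness is at most that of the scenarios with $D(x^k,\xi_s)>t'$. By (5) and (10), the added cut $R^k$ has steepness at most $C\ln(3+1/\gamma_k)$.

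Step 4 lowers the average at $x^k$ by at most $\gamma_k/2$. Let $\mathrm{lb}_k=c^\top x^k+\theta^k=F_N(x^k)-\gamma_k$. Every later iteration $l$ satisfies

$$\mathrm{lb}_l\ge c^\top x^l+R^k(x^l)\ge\mathrm{lb}_k+\frac{\gamma_k}2-C\ln(3+1/\gamma_k)\,\|x^l-x^k\|_1.\tag{18}$$

Fix $t\in\{\epsilon,2\epsilon,\dots\}$, and consider the iterations with $t<\gamma_k\le2t$. There are none unless $t\le M$. Since $\mathrm{lb}_k\le v_N\le F_N(x^k)$, they satisfy

$$v_N-2t\le\mathrm{lb}_k\le v_N,\qquad F_N(x^k)\le v_N+2t.$$

Split them into eight groups, in each of which $\mathrm{lb}_k$ varies by at most $t/4$. By (18), two iterates in one group are at distance at least $\psi(t)/C$. Packing disjoint balls into $X$ bounds the size of each group by $C\psi(t)^{-n}$. Summing over $t$ gives $C\psi(\epsilon)^{-n}$, which proves (i).

For (ii), we may also assume $\sup|F_N-F|\le\epsilon$. Then $\Delta(x^k)\le4t$. After shrinking the radii by a constant factor, the parts of the balls inside $X$ lie in $\{\Delta\le5t\}$. Each group therefore has at most $CV(5t)\psi(t)^{-n}$ members. By (13), the total is at most $C\,I_{\log}(\epsilon)$. The final iteration is absorbed in the constant, because $I_{\log}(\epsilon)\ge1/C$. □
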